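# Nearly Exact Safe Feature Pruning for Sparse High-Order Interaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A LASSO model with all interactions of $d$ covariates up to order $r$ has too many features to screen one at a time. The safe feature pruning (SFP) rule of Nakagawa et al. discards whole subtrees of features, using the fact that a feature dominates its descendants entrywise. This argument ignores cancellation between positive and negative residuals, so it is effective only for sparse covariates.

We give a pruning rule that accounts for the cancellation. It is safe and at least as strong as SFP on every data set. For a broad class of dependent covariates of any density, it is within a normalized additive error $\varepsilon$ of the bound obtained by inspecting every descendant. This holds for all nodes and all responses simultaneously. For fixed $\varepsilon$ the cost per node is polynomial, even when $r=d$. For independent covariates we give a faster version, whose dependence on $\varepsilon$ is essentially optimal under standard hardness assumptions. On a simple random model, every rule based on entrywise domination visits all $\Theta(d^r)$ nodes, whereas ours needs total time $d^{O(\log r)}$ for each fixed $r$.

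## 1 Introduction

Safe feature screening [2] certifies, before a LASSO problem is solved, that certain coefficients vanish at the optimum. It is most needed when the features are generated combinatorially. Given training data $\{(\boldsymbol z^i,y^i)\}_{i\in[n]}$ with $\boldsymbol z^i\in[0,1]^d$, the interaction model of order $r$ has one feature

$$x^i_j=\prod_{l\in j}z^i_l$$

for each set $j\subseteq[d]$ with $1\le|j|\le r$. Let $X$ be the matrix of these $D=\sum_{t=1}^r\binom dt$ features. We wish to compute

$$\boldsymbol\beta^*(\lambda)\in\arg\min_{\boldsymbol\beta\in\mathbb R^D}\ \tfrac12\|\boldsymbol y-X\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1. \tag{1}$$

Nakagawa et al. [1] arranged the features in a tree. Their main theorem gives a condition at a node under which all its descendants are non-active. Later versions [3, 4] changed the region known to contain the dual solution, but kept the same treatment of descendants: any vector $\boldsymbol 0\le\boldsymbol x\le\boldsymbol x_j$ is regarded as a possible descendant of $j$. One such vector keeps exactly the instances with positive residual. Pruning therefore cannot begin until $\boldsymbol x_j$ has lost most of its mass.

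This may never happen when covariates are usually close to one. Examples are the absence of a rare mutation or word, and a threshold condition that excludes only a tail.

In this paper we remove the dependence on sparsity. We show that the largest correlation in a subtree can be certified to any fixed additive accuracy in polynomial time. The search then expands only ancestors of features that are nearly active. The results concern computational complexity; the constants are large, and we make no claim of practical speed.

## 2 LASSO for high-order interaction models

### 2.1 Problem setup

We assume $d\ge2$. The root of the tree is $\emptyset$, and the children of a node $j$ with $|j|<r$ are the sets $j\cup\{l\}$ with $l>\max j$. Let $\mathrm{Sub}(j)$ consist of $j$ and its descendants. We write $\odot$ for the entrywise product. For a vector $u$ indexed by covariates, $u_T=\prod_{l\in T}u_l$ and $u(T)=\sum_{l\in T}u_l$.

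Safety will need no assumption on the data. Accuracy will need the following condition on the covariates, and none on the response.

**Definition.** For a random $\boldsymbol z\in[0,1]^d$, put

$$w_l=1-z_l,\qquad \mu_l=\mathbb E w_l,\qquad h_l=\mathbb E[w_l\mid z_1,\dots,z_{l-1}].$$

For an integer $K\ge1$, the distribution is *$K$-balanced* if $\mu_l/K\le h_l\le K\mu_l$ almost surely for all $l$.

The means $\mu_l$ are unrestricted. It suffices that the conditional mean of $w_l$, given the earlier covariates and possibly further variables, lies in a fixed interval $[a_l,Ka_l]$. The class therefore contains:

- all distributions with independent covariates ($K=1$);
- all models in which the covariates are independent given a latent variable, of any dimension, that changes each mean of $w_l$ by a factor of at most $K$;
- all Ising models $\Pr(w)\propto\exp(\sum_la_lw_l+\sum_{l<l'}A_{ll'}w_lw_{l'})$ on $\{0,1\}^d$ with $A$ symmetric, $\max_l\sum_{l'}|A_{ll'}|\le\ln K$, and arbitrary fields $a_l$.

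Our algorithm is given $K$ but not the distribution.

### 2.2 Preliminaries and basic idea

**Safe screening.** The dual solution $\boldsymbol\theta^*(\lambda)=(\boldsymbol y-X\boldsymbol\beta^*(\lambda))/\lambda$ is the projection of $\boldsymbol y/\lambda$ onto $\{\boldsymbol\theta:\|X^\top\boldsymbol\theta\|_\infty\le1\}$.

**Lemma 1** ([2]). *If $|\boldsymbol x_j^\top\boldsymbol\theta^*(\lambda)|<1$, then $\beta_j^*(\lambda)=0$.*

A *safe ball* is a pair $(\boldsymbol o,\rho)$ with $\|\boldsymbol\theta^*-\boldsymbol o\|_2\le\rho$. Our rule accepts any safe ball, including the duality-gap ball of [5]. Along a regularization path we use the following one.

**Lemma 2** ([6]). *Let $0<\lambda_t<\lambda_{t-1}$. Let $\boldsymbol y^\perp$ be the component of $\boldsymbol y$ orthogonal to $X\boldsymbol\beta^*(\lambda_{t-1})$, and put $\boldsymbol g=(\lambda_t^{-1}-\lambda_{t-1}^{-1})\boldsymbol y^\perp$. Then $\boldsymbol o=\boldsymbol\theta^*(\lambda_{t-1})+\boldsymbol g/2$ and $\rho=\|\boldsymbol g\|_2/2$ form a safe ball at $\lambda_t$.*

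When $\boldsymbol\beta^*(\lambda_{t-1})=\boldsymbol 0$, we have $\boldsymbol y^\perp=\boldsymbol y$, and the lemma is the firm nonexpansiveness of projections.

**Tree structure and pruning rule.** Define

$$C_j(\boldsymbol o)=\max_{j'\in\mathrm{Sub}(j)}|\boldsymbol x_{j'}^\top\boldsymbol o|,\qquad 
\mathrm{Box}_j(\boldsymbol o)=\max\Big\{\sum_{i:o_i>0}o_ix^i_j,\ \sum_{i:o_i<0}|o_i|x^i_j\Big\}.$$

The second quantity is the maximum of $|\boldsymbol x^\top\boldsymbol o|$ over the box $\boldsymbol 0\le\boldsymbol x\le\boldsymbol x_j$, so it is at least the first. Hence $\mathrm{Sub}(j)$ can be discarded when

$$V_j:=\mathrm{Box}_j(\boldsymbol o)+\rho\|\boldsymbol x_j\|_2<1 .$$

For the ball of Lemma 2, $V_j$ equals $\max\{P_2,M_2\}$ in the main theorem of [1], or $\max\{P_1,M_1\}$ at the first step. (We use the vector $\boldsymbol c$ as defined in the appendix of [1].) Thus $V_j$ never exceeds the SFP bound. For the duality-gap ball, $V_j$ is the pruning score of [3, 4].

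More generally, a *box rule* is any rule that prunes $j$ only if $|\boldsymbol x^\top\boldsymbol\theta^*|<1$ for all $\boldsymbol x$ in this box. Shrinking the safe region, or optimizing exactly over it, does not lead outside this class.

We approximate $C_j$ itself. Descendants whose added covariates have large total weight $\sum\mu_l$ have little mass. For the others, truncated inclusion–exclusion expresses the correlation as a low-degree polynomial in the indicators of the added covariates. Maximizing such a polynomial is hard in general. The main step is to show that a semidefinite relaxation of constant level is accurate for balanced covariates.

### 2.3 Related works

The closest results are the box rules of [1, 3, 4]. The rule of [1] builds on the screening test of [7], and [4] also takes the minimum of $V_j$ over two balls. WHInter [8], a working-set method for $r=2$, goes beyond the box by storing exact subtree maxima at reference points. It obtains those maxima by scanning the subtrees. We know of no earlier pruning bound with an accuracy guarantee relative to $C_j$ that avoids such a scan.

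Inclusion–exclusion bounds on the support of a given itemset appear in [9]. Conjunctions are known to have approximations of degree $O(\log(1/\varepsilon))$ under product distributions [10, 11, 12]. The resulting agnostic learners optimize over a larger class of hypotheses, as does the distribution-free learner of [13]. They do not determine the value attained by the best conjunction, which is what pruning needs.

Our analysis uses correlation rounding [14, 15], reweighting by sampled coordinates [16], Maurey's sampling argument, and decoupling by random coloring. We combine them with a martingale decomposition of the covariates. The faster algorithm borrows the moment test of testable learning [17] and the dimension reduction used for halfspaces in [18].

## 3 Nearly exact safe feature pruning for high-order interaction models

Algorithm 1 is the path scheme of [1] with a new bound $U_j$. It starts at $\lambda_0=\|\boldsymbol y\|_1$, where the solution is zero, so it does not need the exact value of $\max_j|\boldsymbol x_j^\top\boldsymbol y|$.

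> **Algorithm 1.** Input: the data, $r$, $\varepsilon$, $K$, and $\|\boldsymbol y\|_1=\lambda_0>\dots>\lambda_T>0$.
>
> Set $\boldsymbol\beta^*(\lambda_0)=\boldsymbol 0$. For $t=1,\dots,T$:
>
> 1. Form the safe ball of Lemma 2.
> 2. Search from the children of the root. If $U_j<1$, discard $\mathrm{Sub}(j)$. Otherwise keep $j$ and visit its children.
> 3. Solve (1) at $\lambda_t$ on the kept features.

**Theorem 3 (nearly exact safe feature pruning).** *Let $0<\varepsilon\le1/2$ and $K\ge1$. Given the covariates, a node $j$ and a vector $\boldsymbol o$, a deterministic algorithm computes a number $W_j$ in time*

$$\mathrm{poly}(n)\cdot d^{(1/\varepsilon)^{O(K^2)}},$$

*whatever the order $r\le d$, with the following properties.*

*(a) For every data set, $C_j(\boldsymbol o)\le W_j\le\mathrm{Box}_j(\boldsymbol o)$. Hence, for every safe ball, $U_j:=W_j+\rho\|\boldsymbol x_j\|_2$ satisfies $U_j\le V_j$ and*

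$$U_j<1\ \Longrightarrow\ \beta^*_{j'}=0\quad\text{for all }j'\in\mathrm{Sub}(j).$$

*(b) Suppose the $\boldsymbol z^i$ are i.i.d. from a $K$-balanced distribution and $n\ge(2r)^{c_0K^2\log(1/\varepsilon)}\log(2d/\alpha)$, where $c_0$ is an absolute constant. With probability at least $1-\alpha$, simultaneously for all $j$ and all $\boldsymbol o\in\mathbb R^n$,*

$$W_j\le C_j(\boldsymbol o)+\varepsilon\sqrt n\,\|\boldsymbol o\odot\boldsymbol x_j\|_2. \tag{2}$$

*(c) A second algorithm satisfies (a) for every data set, and satisfies (b) for independent covariates. It uses*

$$\mathrm{poly}(n)\cdot d^{O(\log(1/\varepsilon))}\cdot(r/\varepsilon)^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}$$

*real arithmetic operations.*

The algorithms and the proof are in Appendix A. Polynomial dependence on the input precision is suppressed. In (c), square roots, logarithms and singular value decompositions are treated as exact.

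The theorem makes the size of the search depend on the solution rather than on $D$.

**Corollary 4.** *Assume (2). Put $\delta=\sqrt n\,(2\rho+\varepsilon\|\boldsymbol o\|_2)$ and $\mathcal A_\delta=\{j:|\boldsymbol x_j^\top\boldsymbol\theta^*|\ge1-\delta\}$. The search keeps only nodes whose subtree meets $\mathcal A_\delta$. It therefore keeps at most $r|\mathcal A_\delta|$ nodes and visits at most $d(1+r|\mathcal A_\delta|)$. For the ball of Lemma 2,*

$$\delta\le\sqrt n\,\|\boldsymbol y\|_2\Big(\frac1{\lambda_t}-\frac1{\lambda_{t-1}}+\frac\varepsilon{\lambda_t}\Big). \tag{3}$$

*Proof.* Every feature has norm at most $\sqrt n$, so (2) gives $U_j\le C_j(\boldsymbol\theta^*)+\delta$. Each feature lies in the subtrees of at most $r$ non-root nodes, and each node has at most $d$ children. Since $\boldsymbol 0$ is dual feasible, $\|\boldsymbol\theta^*(\lambda_{t-1})\|_2\le\|\boldsymbol y\|_2/\lambda_{t-1}$. Hence $\|\boldsymbol o\|_2\le\|\boldsymbol y\|_2/\lambda_t$, and (3) follows. ∎

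With constant $\varepsilon$, the corollary is informative when $\lambda_t$ is a constant fraction of $\sqrt n\|\boldsymbol y\|_2$. The set $\mathcal A_\delta$ can itself be large if many features nearly coincide with an active one.

## 4 Comparisons and lower bounds

### 4.1 Synthetic data

The next example separates the new rule from all box rules, including one that knows $\boldsymbol\theta^*$. The time spent computing the bounds is included.

**Proposition 5.** *Fix $r\ge2$. Let the $z^i_l$ be independent Bernoulli variables with mean $1-1/r$, and let $y^i=z^i_1+\zeta^i$ with independent uniform signs $\zeta^i$. There is $n_0(r)$ such that, for $n\ge n_0(r)\log(2d/\alpha)$, the following hold with probability at least $1-\alpha$.*

*(i) For every $\lambda\in[n/100,n/10]$, the only active feature is $\{1\}$, but every box rule visits all $D$ nodes.*

*(ii) Run Algorithm 1 with Theorem 3(c) and $\varepsilon=1/(1000r)$, on a grid with $\lambda_T\ge n/100$ and $n/\lambda_t-n/\lambda_{t-1}\le1/(8r)$. Each step visits at most $2d-1$ nodes and keeps at most one.*

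A grid of $O(r)$ points suffices. The total cost is thus $f(r)\,\mathrm{poly}(n)\,d^{O(\log r)}$ for some function $f$, against $D=\Theta(d^r)$ for box rules.

### 4.2 Limits on further improvement

Call the *$\varepsilon$-task* the problem of estimating $\max_{|S|\le r}|\boldsymbol x_S^\top\boldsymbol v|$ within $\varepsilon\sqrt n\|\boldsymbol v\|_2$, where $\boldsymbol x_\emptyset=\boldsymbol 1$. A bound satisfying Theorem 3(a) and (2) solves it: add a constant first covariate, raise $r$ by one, and take $j=\{1\}$.

**Proposition 6.** *(i) For some constant $\varepsilon>0$, the $\varepsilon$-task is NP-hard on arbitrary binary covariates.*

*Now consider algorithms that solve the task with high probability, for all $\boldsymbol v$, on independent covariates with $n$ as in Theorem 3.*

*(ii) Under the randomized exponential time hypothesis, none runs in time $\mathrm{poly}(n)(d/\varepsilon)^{O(\varepsilon^{-2+c})}$ for any $c\in(0,2)$.*

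*(iii) An algorithm with time $f(r,\varepsilon)\,\mathrm{poly}(n)\,d^{o(\log(1/\varepsilon))}$ would distinguish $r$-sparse parities with noise rate $1/4$ from random labels in time $f'(r)\,d^{o(r)}$.*

Thus some assumption on the covariates is needed in Theorem 3(b). Under the hardness assumptions in (ii) and (iii), both exponents in Theorem 3(c) are essentially optimal. Part (iii) is the standard reduction described in [12]. Both propositions are proved in Appendix B.

## 5 Conclusion

Safe feature pruning does not require sparse covariates. For balanced covariates, a bound computable in polynomial time comes arbitrarily close to exhaustive inspection of a subtree, and it remains safe when the assumption fails. It is open whether the running time of Theorem 3(c) can be reached for all balanced distributions, and whether low levels of the relaxation help in practice.

## A Proof of Theorem 3

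### A.1 Reduction and truncation

Fix $j$. Put $\boldsymbol v=\boldsymbol o\odot\boldsymbol x_j$, $J=\{l\in[d]:l>\max j\}$ and $s=\min\{r-|j|,|J|\}$. Call $S\subseteq J$ *admissible* if $|S|\le s$. Then

$$C_j(\boldsymbol o)=\mathrm{OPT}:=\max_{S\text{ admissible}}|\boldsymbol v^\top\boldsymbol x_S|.$$

The case $\boldsymbol v=\boldsymbol 0$ is trivial, so scale to $\sqrt n\|\boldsymbol v\|_2=1$. For any function $f$ we then have

$$\sum_i|v_if(\boldsymbol z^i)|\le\|f\|_n:=\Big(\frac1n\sum_if(\boldsymbol z^i)^2\Big)^{1/2}.$$

We write $\|f\|$ for the $L^2$ norm under the population distribution.

We will construct $W$ such that $W\ge\mathrm{OPT}$ always, and $W\le\mathrm{OPT}+\varepsilon$ on an event that depends only on the covariates. Setting $W_j=\min\{W,\mathrm{Box}_j(\boldsymbol o)\}$ and applying Lemma 1 then proves (a) and (b). The parameters are

$$\eta=\varepsilon/12,\quad L=\lceil4+2K\ln(1/\eta)\rceil,\quad\Lambda=KL,\quad k=7\Lambda,\quad\gamma=\eta^2(6r)^{-2k}.$$

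For $u\in[0,1]^J$, define the following functions of $\boldsymbol z$:

$$x_u=\prod_{l\in J}(1-u_lw_l),\qquad e_t(u)=\sum_{T\subseteq J,\,|T|=t}u_Tw_T,\qquad B(u)=\sum_{t=0}^{k-1}(-1)^te_t(u).$$

The Bonferroni inequalities, applied to independent events of probabilities $u_lw_l$, give

$$|x_u-B(u)|\le e_k(u). \tag{4}$$

Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. We pass from the population to the sample through the property

$$\|P\|_n\le\|P\|+\sqrt\gamma\,|P|_1\quad\text{for all multilinear }P(w)\text{ of degree at most }k. \tag{5}$$

**Lemma 7.** *Assume (5) and $\mu_l/K\le h_l\le\kappa_l$ for constants $\kappa_l$. Let $u\in[0,1]^J$ satisfy $\sum_lu_l\le r$ and $\kappa^\top u\le\Lambda$. Then $\|e_k(u)\|\le\eta$ and $\|e_k(u)\|_n\le2\eta$. If also $\mu^\top u\ge L-4$, then $\|x_u\|_n\le5\eta$.*

*Proof.* We have $2^ke_k(u)\le\prod_l(1+2u_lw_l)$, and $(1+2a)^2\le1+8a$ on $[0,1]$. Conditioning successively from the last index gives

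$$\|e_k(u)\|\le2^{-k}e^{4\Lambda}\le e^{-\Lambda/2}\le\eta.$$

Both $|e_k(u)|_1$ and $|B(u)|_1$ are at most $(6r)^k$, so (5) adds at most $\eta$ to either norm. In particular $\|e_k(u)\|_n\le2\eta$.

If $\mu^\top u\ge L-4$, the same conditioning gives $\|x_u\|^2\le\mathbb Ex_u\le e^{-\mu^\top u/K}\le\eta^2$. By (4),

$$\|x_u\|_n\le\|B(u)\|_n+2\eta\le\|B(u)\|+3\eta\le5\eta.\qquad∎$$

### A.2 The bound and its safety

If $s<\eta^{-3}$, compute $W=\mathrm{OPT}$ by enumeration, which is within the time bound. Otherwise put

$$\hat\mu_l=\frac1n\sum_iw^i_l,\quad q_l=\min\{1,\hat\mu_l+1/r\},\quad m=\lceil4k^2e^{40\Lambda}/\eta^2\rceil,\quad N=2m+2k.$$

Let $\mathcal P_0\subseteq\mathbb R^J$ be the polytope on which the *constraints*

$$u_l,\qquad1-u_l,\qquad s-\sum_lu_l,\qquad L-q^\top u$$

are nonnegative. Let $\mathcal P_1$ have the additional constraint $q^\top u-(L-2)$.

A *pseudo-expectation* on either polytope is a linear functional $\tilde{\mathbb E}$ on polynomials in $u$ of degree at most $N+2k$ such that:

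- $\tilde{\mathbb E}1=1$, and every monomial has value in $[-2,2]$;
- $\tilde{\mathbb E}[gP^2]\ge0$ whenever $g$ is a product of at most $N$ constraints, with repetitions allowed, and $\deg P\le k$.

Evaluation at a point of the polytope is an example. Define

$$Q_{\boldsymbol v}(u)=\sum_i\big(v_iB(u)(\boldsymbol z^i)+|v_i|\,e_k(u)(\boldsymbol z^i)\big).$$

Maximize $\tilde{\mathbb E}Q_{\boldsymbol v}$ and $\tilde{\mathbb E}Q_{-\boldsymbol v}$ over pseudo-expectations on $\mathcal P_0$. If some admissible $S$ has $q(S)>L$, which is decided by sorting, also maximize $\tilde{\mathbb E}Q_{|\boldsymbol v|}$ over pseudo-expectations on $\mathcal P_1$. Let $W$ be the largest of these values, computed from above to within $\eta$.

**Safety.** Let $S$ be admissible. If $q(S)\le L$, then $1_S\in\mathcal P_0$, and (4) gives $\pm\boldsymbol v^\top\boldsymbol x_S\le Q_{\pm\boldsymbol v}(1_S)\le W$. Otherwise $S$ has a subset $S'$ with $L-1<q(S')\le L$. Then $1_{S'}\in\mathcal P_1$ and

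$$|\boldsymbol v^\top\boldsymbol x_S|\le|\boldsymbol v|^\top\boldsymbol x_{S'}\le Q_{|\boldsymbol v|}(1_{S'})\le W.$$

**Running time.** These are bounded semidefinite programs of size $d^{O(N)}$, and $N=(1/\varepsilon)^{O(K^2)}$. They are also strictly feasible. With $\tau=1/(8Ld)$, all constraints of $\mathcal P_0$ are at least $\tau$ on the cube $[\tau,2\tau]^J$. The same holds for $\mathcal P_1$ on the translate of this cube by $(1-\frac1{2L})1_{S'}$. Integration over the cube gives a strictly feasible rational point whose bit length is polynomial in the size of the program. The ellipsoid method therefore attains the stated time.

### A.3 Rounding

**Lemma 8.** *Suppose $h_l\le\kappa_l:=Kq_l$ almost surely. For every pseudo-expectation on $\mathcal P\in\{\mathcal P_0,\mathcal P_1\}$ there is a random point $\bar u=\bar u(\sigma)\in\mathcal P$ such that*

$$\Delta_t:=\tilde{\mathbb E}e_t(u)-\mathbb E_\sigma e_t(\bar u)\quad\text{satisfies}\quad\|\Delta_t\|\le\eta/k\qquad(1\le t\le k).$$

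In this lemma $q$ and $\tilde{\mathbb E}$ are fixed, and $\boldsymbol z$ is a fresh draw from the population.

*Proof.* **Step 1: conditioning.** Put $\pi_l(u)=\kappa_lu_l/\Lambda$ for $l\in J$, and $\pi_0(u)=1-\kappa^\top u/\Lambda$. These are positive multiples of constraints, and they sum to one.

For a word $\sigma\in(J\cup\{0\})^\ell$ of length $\ell\le2m$, let $\pi_\sigma$ be the product of the corresponding factors. Draw $\sigma$ with probability $\tilde{\mathbb E}\pi_\sigma$, and define

$$\tilde{\mathbb E}_\sigma f=\tilde{\mathbb E}[\pi_\sigma f]/\tilde{\mathbb E}\pi_\sigma\quad(\deg f\le2k),\qquad\bar u=\tilde{\mathbb E}_\sigma u.$$

For a monomial $M$ of degree at most $2k$, telescoping $1-M$ shows that $0\le\tilde{\mathbb E}[\pi_\sigma M]\le\tilde{\mathbb E}\pi_\sigma$. Words of probability zero can thus be ignored, and $\mathbb E_\sigma\tilde{\mathbb E}_\sigma f=\tilde{\mathbb E}f$.

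Each $\tilde{\mathbb E}_\sigma$ is nonnegative on squares of polynomials of degree at most $k$, so it satisfies the Cauchy–Schwarz inequality. It is also nonnegative on products of at most $2k$ constraints. Hence $\bar u\in\mathcal P$, and within degree $2k$,

$$0\le\tilde{\mathbb E}_\sigma[u_lM]\le\tilde{\mathbb E}_\sigma M\le1,\qquad\tilde{\mathbb E}_\sigma(\kappa^\top u)^p\le\Lambda^p. \tag{6}$$

**Step 2: linear forms concentrate.** We claim that for $\ell\ge m$ and every vector $f$ with $0\le f_l\le\kappa_l$,

$$\mathbb E_\sigma\tilde{\mathbb E}_\sigma(f^\top u-f^\top\bar u)^2\le\Lambda^2/m. \tag{7}$$

Put $Y_l=\Lambda f_l/\kappa_l\in[0,\Lambda]$ and $Y_0=0$, and let $\hat Y_\sigma$ be the average of $Y$ over the letters of $\sigma$. The formula for the variance of a sample mean is the polynomial identity

$$\sum_\sigma\pi_\sigma(u)(\hat Y_\sigma-f^\top u)^2=\frac1\ell\Big(\sum_l\pi_l(u)Y_l^2-(f^\top u)^2\Big).$$

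Applying $\tilde{\mathbb E}$ gives at most $\Lambda^2/m$. Replacing the constant $\hat Y_\sigma$ by the mean $f^\top\bar u$ can only decrease $\tilde{\mathbb E}_\sigma(\hat Y_\sigma-f^\top u)^2$. This proves (7).

**Step 3: moments nearly factorize.** For words of length $\ell$, let

$$\Phi_\ell=\mathbb E_\sigma\sum_{|T|\le k}\kappa_T(\tilde{\mathbb E}_\sigma u_T)^2,\qquad\Gamma_{T,l}=\tilde{\mathbb E}_\sigma[u_Tu_l]-\bar u_l\tilde{\mathbb E}_\sigma u_T.$$

By (6), $0\le\Phi_\ell\le\sum_p\Lambda^p/p!=e^\Lambda$.

As letters are appended, $\tilde{\mathbb E}_\sigma u_T$ is a martingale. The letter $l\in J$ has conditional probability $\kappa_l\bar u_l/\Lambda$ and changes the martingale by $\Gamma_{T,l}/\bar u_l$. If $\bar u_l=0$, then $\Gamma_{T,l}=0$ by (6). Since $\bar u_l\le1$,

$$\Phi_{\ell+1}-\Phi_\ell\ge\frac1\Lambda\,\mathbb E_\sigma\sum_{|T|\le k}\sum_{l\in J}\kappa_T\kappa_l\Gamma_{T,l}^2.$$

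Fix from now on a length $\ell\in[m,2m)$ for which the left side is at most $e^\Lambda/m$.

Let $T_{<l}$ and $T_{>l}$ be the parts of $T$ below and above $l$. Telescoping gives

$$G_T:=\tilde{\mathbb E}_\sigma u_T-\bar u_T=\sum_{l\in T}\Gamma_{T_{<l},l}\,\bar u_{T_{>l}}.$$

Apply Cauchy–Schwarz to these at most $k$ terms, and use $\sum_{T'}\kappa_{T'}\bar u_{T'}^2\le e^\Lambda$. This yields

$$\mathbb E_\sigma\sum_{|T|\le k}\kappa_TG_T^2\le k\Lambda e^{2\Lambda}/m. \tag{8}$$

**Step 4: decomposing the covariates.** Write $w_l=h_l+\xi_l$. Given the earlier covariates, $\xi_l$ has mean zero, absolute mean at most $2\kappa_l$, and second moment at most $\kappa_l$. Consequently, for constants $a_T$,

$$\Big\|\sum_Ta_T\xi_T\Big\|^2\le\sum_T\kappa_Ta_T^2. \tag{9}$$

To see this, write the sum as $P_0+\xi_lP_1$ with $l$ the last index. Its squared norm is at most $\|P_0\|^2+\kappa_l\|P_1\|^2$, and induction applies.

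Color the elements of $J$ independently and uniformly with $t$ colors, giving classes $J_1,\dots,J_t$. Then $e_t(u)$ is $t^t/t!\le e^k$ times the average over colorings of $\prod_{c=1}^t(H_c+X_c)$, where

$$H_c=\sum_{l\in J_c}u_lh_l,\qquad X_c=\sum_{l\in J_c}u_l\xi_l.$$

Let $\bar H_c$ and $\bar X_c$ be the values at $\bar u$. For a fixed coloring, the error to be bounded is $\Delta'+\Delta''$, where

$$\Delta'=\mathbb E_\sigma\tilde{\mathbb E}_\sigma\Big[\prod_c(H_c+X_c)-\prod_c(\bar H_c+X_c)\Big],$$

$$\Delta''=\mathbb E_\sigma\Big[\tilde{\mathbb E}_\sigma\prod_c(\bar H_c+X_c)-\prod_c(\bar H_c+\bar X_c)\Big].$$

**Step 5: the term $\Delta'$.** We have $\Delta'=\sum_c\mathbb E_\sigma\tilde{\mathbb E}_\sigma[(H_c-\bar H_c)R_c]$, with

$$R_c=\prod_{c'<c}(\bar H_{c'}+X_{c'})\prod_{c'>c}(H_{c'}+X_{c'}).$$

For each fixed $\boldsymbol z$, (7) applies with $f=h(\boldsymbol z)$. By Cauchy–Schwarz, the square of the $c$-th term is at most $(\Lambda^2/m)\,\mathbb E_\sigma\tilde{\mathbb E}_\sigma R_c^2$.

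We next bound $\mathbb E_{\boldsymbol z}\tilde{\mathbb E}_\sigma R_c^2$. Since $\tilde{\mathbb E}_\sigma$ is nonnegative on monomials, we may replace coefficients by upper bounds on their absolute values. Put $A_{c'}=\sum_{l\in J_{c'}}\kappa_l(u_l+\bar u_l)$. The factor of color $c'$ in $R_c$ is dominated coefficientwise by $A_{c'}+\sum_{l\in J_{c'}}u_l|\xi_l|$.

Square and expand the product. The color classes are disjoint, so each $|\xi_l|$ occurs with exponent at most two. Successive conditioning replaces $|\xi_l|$ by $2\kappa_l$ and $\xi_l^2$ by $\kappa_l$. By (6), the term $\kappa_lu_l^2$ arising from $\xi_l^2$ may then be replaced by $\kappa_lu_l$. Therefore

$$\mathbb E_{\boldsymbol z}\tilde{\mathbb E}_\sigma R_c^2\le\tilde{\mathbb E}_\sigma\prod_{c'\ne c}(9A_{c'}^2+A_{c'})\le\sum_{p\le2k}\frac{\tilde{\mathbb E}_\sigma\big(5\kappa^\top(u+\bar u)\big)^p}{p!}\le e^{10\Lambda}.$$

The middle inequality holds because $9A^2+A$ is dominated coefficientwise by $e^{5A}$. The last follows from (6). Thus

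$$\|\Delta'\|\le k\Lambda e^{5\Lambda}/\sqrt m.$$

**Step 6: the term $\Delta''$.** Expanding the products gives

$$\Delta''=\sum_{I\subseteq[t]}\mathbb E_\sigma\Big[\prod_{c\notin I}\bar H_c\ \sum_TG_T\xi_T\Big],$$

where $T$ ranges over the sets consisting of one element of each color in $I$. Pointwise, $0\le\prod_{c\notin I}\bar H_c\le\exp(\sum_c\bar H_c)\le e^\Lambda$. By (8) and (9),

$$\|\Delta''\|\le2^k\sqrt{k\Lambda}\,e^{2\Lambda}/\sqrt m.$$

Finally, average over colorings and use $k=7\Lambda$:

$$\|\Delta_t\|\le\frac{e^k\big(k\Lambda e^{5\Lambda}+2^k\sqrt{k\Lambda}\,e^{2\Lambda}\big)}{\sqrt m}\le\frac{2e^{20\Lambda}}{\sqrt m}\le\frac\eta k.\qquad∎$$

### A.4 Accuracy

Consider the event that the sample and population means of $w_Tw_{T'}$ differ by at most $\gamma$ for all $T,T'\subseteq[d]$ of size at most $k$. By Hoeffding's inequality, it has probability at least $1-\alpha$ once

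$$n\ge\gamma^{-2}\ln\big(2(d+1)^{2k}/\alpha\big).$$

The sample size in (b) ensures this. The event does not depend on $j$ or $\boldsymbol o$. On it, (5) holds and $\mu_l\le q_l\le\mu_l+2/r$. Lemmas 7 and 8 therefore apply with $\kappa=Kq$.

Take a pseudo-expectation for any of the three programs, with objective $Q_{\boldsymbol v'}$, where $\boldsymbol v'\in\{\boldsymbol v,-\boldsymbol v,|\boldsymbol v|\}$. The constraint $\sum_lu_l\le s\le r$ gives $|\Delta_t|_1\le2r^t$, so $\|\Delta_t\|_n\le2\eta/k$ by (5). Using (4) and Lemma 7,

$$\tilde{\mathbb E}Q_{\boldsymbol v'}\le\mathbb E_\sigma Q_{\boldsymbol v'}(\bar u)+2\eta\le\mathbb E_\sigma\sum_iv'_i\,x_{\bar u}(\boldsymbol z^i)+6\eta. \tag{10}$$

On $\mathcal P_1$ we have $\mu^\top\bar u\ge q^\top\bar u-2\ge L-4$. By Lemma 7, the right side of (10) is at most $11\eta$.

On $\mathcal P_0$, form a random set $S$ by including each $l$ independently with probability $(1-\eta)\bar u_l$. The expected feature is $x_{(1-\eta)\bar u}$. Chebyshev's inequality gives $\Pr(|S|>s)\le1/(\eta^2s)\le\eta$. Since $\|\boldsymbol v\|_1\le1$,

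$$\sum_iv'_i\,x_{(1-\eta)\bar u}(\boldsymbol z^i)\le\mathrm{OPT}+\eta.$$

For $0<a\le1$, the quantity $-a\,\frac{\partial}{\partial a}x_{a\bar u}$ is the probability that exactly one of independent events with probabilities $a\bar u_lw_l$ occurs. It lies in $[0,1]$, so pointwise $|x_{\bar u}-x_{(1-\eta)\bar u}|\le\eta/(1-\eta)\le2\eta$. The right side of (10) is thus at most $\mathrm{OPT}+9\eta$.

Including the numerical tolerance, $W\le\mathrm{OPT}+12\eta=\mathrm{OPT}+\varepsilon$. This proves (a) and (b).

### A.5 Independent covariates

Take $K=1$, so that $\Lambda=L$ and $k=7L$.

**A moment test.** Check whether

$$\Big|\frac1n\sum_iw^i_T-\hat\mu_T\Big|\le\gamma\qquad\text{for all }T\subseteq[d],\ |T|\le2k.$$

If not, return $\mathrm{Box}_j(\boldsymbol o)$. For independent covariates, the test passes whenever all these sample means are within $\gamma/(2k+1)$ of their expectations. By Hoeffding's inequality, this has probability at least $1-\alpha$ at the stated sample size. The rest of the proof uses only that the test passed.

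Pick $i$ uniformly, draw independent bits $b_l$ with means $w^i_l$, and write $\langle\cdot\rangle$ for the resulting expectation. With $\varphi=nv_i$ and $\chi_S=\prod_{l\in S}(1-b_l)$, we have

$$\langle\varphi^2\rangle\le1,\qquad\boldsymbol v^\top\boldsymbol x_S=\langle\varphi\chi_S\rangle.$$

Let $\nu$ be the law of independent bits with means $\hat\mu_l$. Because $b_l^2=b_l$, the test implies (5) for polynomials in $b$, with the norms $\langle P^2\rangle^{1/2}$ and $\|P\|_\nu$. Lemma 7 therefore applies to these norms with $\mu=\kappa=\hat\mu$.

Call an admissible set *light* if $\hat\mu(S)\le L$, and let $B_S$ be $B(1_S)$ evaluated at $w=b$. For light $S$,

$$\|\chi_S-B_S\|_\nu\le\eta,\qquad\langle(\chi_S-B_S)^2\rangle^{1/2}\le2\eta. \tag{11}$$

An admissible set with $\hat\mu(S)>L-1$ contains a light set of weight greater than $L-1$, so $|\boldsymbol v^\top\boldsymbol x_S|\le5\eta$ by Lemma 7.

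It remains to treat sets with $\hat\mu(S)\le L-1$. Such a set has fewer than $2L$ elements with $\hat\mu_l>1/2$. Enumerate the admissible choices $S_0$ for this part. For each choice, replace $\boldsymbol v$ by $\boldsymbol v\odot\boldsymbol x_{S_0}$, replace $s$ by $s-|S_0|$, and restrict $J$ to the indices with $0<\hat\mu_l\le1/2$. Covariates with $\hat\mu_l=0$ are identically one and can be ignored.

**A surrogate of bounded norm.** Put

$$p_l=1-\hat\mu_l,\qquad\xi_l=\hat\mu_l-b_l,\qquad\omega_l=\sqrt{\hat\mu_lp_l},\qquad\tau=2^k\sqrt\gamma.$$

The functions $\xi_T/\omega_T$ are orthonormal under $\nu$. For $|T|<k$, define

$$a_T=\langle\varphi\xi_T\rangle,\qquad g_T=\frac{\operatorname{sign}(a_T)\,(|a_T|-\tau)_+}{\omega_T},\qquad g=\sum_Tg_T\frac{\xi_T}{\omega_T}.$$

Let $A=\sum_T|g_T|/\omega_T$. Since $|\xi_T|_1\le2^k$, property (5) gives

$$\|g\|_\nu^2+\tau A=\langle\varphi g\rangle\le\langle g^2\rangle^{1/2}\le\|g\|_\nu+\tau A.$$

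Hence $\|g\|_\nu\le1$.

By construction, $|\mathbb E_\nu[g\xi_T]-a_T|\le\tau$. The coefficients of $B_S$ in the basis $\{\xi_T\}$ have absolute sum at most $(3r)^k=\eta/\tau$. Together with (11), this shows that $G(S):=\mathbb E_\nu[g\chi_S]$ satisfies

$$|\boldsymbol v^\top\boldsymbol x_S-G(S)|\le4\eta\qquad\text{for light }S. \tag{12}$$

**Dimension reduction.** Let $\psi^S_l=\sqrt{\hat\mu_l/p_l}$ for $l\in S$, and $\psi^S_l=0$ otherwise. Let $F(\psi)=\sum_Tg_T\psi_T$. Expanding $\chi_S=\prod_{l\in S}(p_l+\xi_l)$ gives $G(S)=p_SF(\psi^S)$. Also $|G(S)|\le1$.

Define the matrix $M$ by $M_{T,l}=g_{T\cup\{l\}}$ for $|T|\le k-2$ and $l\notin T$, and zero otherwise. Then $\|M\|_F^2\le k$. The derivative of $F$ at $\psi$ in a direction $\psi'$ is $\sum_T\psi_T(M\psi')_T$. On the segment between $\psi^S$ and $\psi^{S'}$,

$$\sum_T\psi_T^2\le\prod_{l\in S\cup S'}\Big(1+\frac{\hat\mu_l}{p_l}\Big)\le\frac1{p_Sp_{S'}}.$$

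By symmetry assume $p_S\le p_{S'}$, and write

$$G(S)-G(S')=p_S\big(F(\psi^S)-F(\psi^{S'})\big)-(1-p_S/p_{S'})\,G(S').$$

Integrating along the segment and using Cauchy–Schwarz gives

$$|G(S)-G(S')|\le\|M(\psi^S-\psi^{S'})\|_2+|\ln p_S-\ln p_{S'}|.$$

Let $m'=\lceil k^2/\eta^2\rceil$. Form $M'$ by taking as rows the leading $m'$ right singular vectors of $M$ (all of them, if there are fewer), scaled by their singular values. The omitted singular values are at most $\sqrt{k/m'}$. For light sets, $\|\psi^S-\psi^{S'}\|_2^2\le4L\le k$. Therefore

$$|G(S)-G(S')|\le\|M'(\psi^S-\psi^{S'})\|_2+|\ln p_S-\ln p_{S'}|+\eta. \tag{13}$$

**Dynamic programming.** Give each $l\in J$ the label

$$\big(1,\ \hat\mu_l,\ \ln p_l,\ M'\psi^{\{l\}}\big),$$

with all coordinates except the first rounded down to multiples of $\eta/(r\sqrt{m'})$. The label of a set is the sum of the labels of its elements. Before rounding, each coordinate of an element's label is at most $\sqrt k$ in absolute value. Admissible sets thus have only $(r/\varepsilon)^{O(m')}$ distinct labels. Scan $J$ once, maintaining one admissible representative for each attainable label.

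If $\hat\mu(S)\le L-1$, its representative $S'$ has $\hat\mu(S')\le L-1+\eta$, so it is light. The first two terms on the right of (13) are each at most $\eta$. By (12),

$$|\boldsymbol v^\top\boldsymbol x_S-\boldsymbol v^\top\boldsymbol x_{S'}|\le11\eta.$$

Return $W=11\eta+\max|\boldsymbol v^\top\boldsymbol x_{S'}|$, where the maximum runs over all choices $S_0$ and all representatives. Each $S_0\cup S'$ is admissible in the original problem, so $\mathrm{OPT}\le W\le\mathrm{OPT}+11\eta$. The cost is $\mathrm{poly}(n)\,d^{O(k)}(r/\varepsilon)^{O(m')}$, which proves (c). ∎

## B Proofs of the additional results

### B.1 Proof of Proposition 5

Put $p=1-1/r$, and let $\iota>0$ be small in terms of $r$. For large $n_0(r)$, with probability at least $1-\alpha$, the bound (2) holds and

$$|\boldsymbol x_S^\top\boldsymbol 1/n-p^{|S|}|\le\iota,\qquad|\boldsymbol x_S^\top\boldsymbol\zeta/n|\le\iota\qquad\text{for all }|S|\le r+1.$$

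Let $\lambda\ge n/100$. Put $\beta_1=(\boldsymbol x_1^\top\boldsymbol y-\lambda)_+/\|\boldsymbol x_1\|_2^2$ and $\boldsymbol\theta=(\boldsymbol y-\beta_1\boldsymbol x_1)/\lambda$. If $\lambda\le\boldsymbol x_1^\top\boldsymbol y$, then

$$\boldsymbol\theta=\frac{\boldsymbol\zeta}\lambda+\frac{1+O(\iota)}{np}\,\boldsymbol x_1,\qquad\boldsymbol x_1^\top\boldsymbol\theta=1,\qquad\boldsymbol x_j^\top\boldsymbol\theta=p^{|j\setminus\{1\}|}+O(\iota).$$

For larger $\lambda$, we have $\boldsymbol\theta=\boldsymbol y/\lambda$, and all correlations shrink. In either case,

$$|\boldsymbol x_j^\top\boldsymbol\theta|\le1-\frac1{2r}\qquad\text{for }j\ne\{1\}.$$

The optimality conditions hold, so $\boldsymbol\theta=\boldsymbol\theta^*(\lambda)$.

(i) For $\lambda\le n/10$ we have $\beta_1>0$, and $\theta_i\ge1/\lambda$ whenever $\zeta^i=1$. Since $p^r\ge1/4$, every node satisfies

$$\mathrm{Box}_j(\boldsymbol\theta^*)\ge\frac1\lambda\sum_ix^i_j\,\frac{1+\zeta^i}2\ge10\Big(\frac18-\iota\Big)>1.$$

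No box rule can prune any node.

(ii) Since $\|\boldsymbol y\|_2\le2\sqrt n$, inequality (3) gives $\delta\le\frac1{4r}+\frac1{5r}<\frac1{2r}$. By Corollary 4, only $\{1\}$ can be kept. The search visits the $d$ singletons and at most the $d-1$ children of $\{1\}$. ∎

### B.2 Proof of Proposition 6

We use the following consequence of the quasi-linear PCP theorem [19] and the bounded-degree reductions of [20]. There is a constant $c_1>0$ such that estimating the independence number of a $d$-vertex graph of bounded degree within $c_1d$ is NP-hard, by a reduction from 3SAT of quasi-linear size. Under the randomized exponential time hypothesis and the sparsification lemma [21], this problem has no randomized algorithm with time $2^{O(d^{1-c'})}$ for any $c'>0$.

Let $\mathcal E$ be the edge set, and let $e(U)$ count the edges inside $U$. Put

$$\Psi(S)=|\mathcal E|+|U|-e(U)\ge0,\qquad U=[d]\setminus S.$$

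Deleting one endpoint of each edge inside $U$ leaves an independent set. Hence $\max_S\Psi(S)$ equals $|\mathcal E|$ plus the independence number. In (i) and (ii) we take $r=d$.

(i) Describe a binary instance by its set of zero coordinates. Take $|\mathcal E|$ instances with no zeros and $v_i=1$, one instance per vertex with $v_i=1$, and one per edge with $v_i=-1$. Then $\boldsymbol x_S^\top\boldsymbol v=\Psi(S)$ and $\sqrt n\|\boldsymbol v\|_2=n=O(d)$. A sufficiently small constant $\varepsilon$ gives error at most $c_1d$.

(ii) Let each covariate be zero independently with probability $1/d$, and put $\omega=1/(d-1)$. A given zero set $A$ has probability $(1-1/d)^d\omega^{|A|}$. Set $v_i=\phi(\boldsymbol z^i)$, where $\phi$ equals $|\mathcal E|\omega^2$ if the zero set is empty, $\omega$ if it is a singleton, $-1$ if it is an edge, and $0$ otherwise. Then

$$\mathbb E[\phi\,x_S]=(1-1/d)^d\omega^2\,\Psi(S),\qquad\mathbb E\phi^2=O(1/d).$$

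Take $\varepsilon=c_2/\sqrt d$ and $n=d^{O(\log d)}$, large enough for Theorem 3 and at least $d^5$. By Hoeffding's inequality, with high probability all these $2^d+1$ sample means are within $O(d^{-2})$ of their expectations.

The $\varepsilon$-task then estimates $\max_S\Psi(S)$ within $O(c_2d)+O(1)$, which is below $c_1d$ for small $c_2$ and large $d$. The assumed running time is $2^{O(d^{1-c/2}\log d)}$, a contradiction.

(iii) Take uniform binary covariates, let $\boldsymbol v\in\{\pm1\}^n$ be the labels, and put $\varepsilon=2^{-r-3}$. For a noisy parity on an $r$-set $S$, we have $|\mathbb E[v\,x_S]|=4\varepsilon$. For random labels, all such expectations vanish.

With $n=O_r(\log d)$ sufficiently large, all sample means are within $\varepsilon/2$ of their expectations with high probability. The estimate is then at least $2.5\,\varepsilon n$ in the first case and at most $1.5\,\varepsilon n$ in the second. ∎
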